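\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfi}{erfi}

\title{Boundary Stabilization of a Coupled Parabolic-Elliptic System\\
Via an Operator Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A heat equation coupled to an elliptic equation with a positive reaction
coefficient is considered on an interval. Alalabi and Morris proved that one
Neumann backstepping feedback stabilizes this system if its gain $c>0$
satisfies an inequality involving error functions. A short proof of their
theorem is given, for the same feedback and under a weaker inequality. The
backstepping transformation is shown to be $e^{cG}$, where
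$Gf(x)=\frac x2\int_0^x f$. The operator $G$ has norm at most $1/4$, and its
commutator with the second derivative is the identity when $f'(0)=0$. These
two facts replace the kernel equations, the inverse kernel and the Bessel
function estimates. Convergence of the associated observers and stability
under output feedback are then deduced under explicit conditions on the
parameters.
\end{abstract}

\section{Introduction}

Models of lithium-ion batteries \cite{WXZ} and of chemotaxis \cite{AY} contain
a diffusing quantity together with a second quantity that is determined at
each instant by an elliptic equation. A linear prototype is
\begin{align}
 w_t&=w_{xx}-\rho w+\alpha v, & w_x(0,t)&=0,\quad w_x(1,t)=u(t),\label{par}\\
 0&=v_{xx}-\gamma v+\beta w, & v_x(0,t)&=0,\quad v_x(1,t)=0,\label{ell}
\end{align}
where $0<x<1$, the constants $\rho,\alpha,\beta$ are real, $\gamma>0$, and $u$
is the control. The coupling may produce a growing mode although $\rho>0$.

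Alalabi and Morris \cite{AM,AMcdc} stabilized \eqref{par}--\eqref{ell} with the
backstepping feedback of the heat equation \cite{SK04,KS}. For a gain $c>0$,
this feedback is $u(t)=F_cw(\cdot,t)$, where
\begin{equation}\label{feedback}
 F_cf=k_c(1,1)f(1)+\int_0^1\partial_xk_c(1,y)f(y)\,dy,\qquad
 k_c(x,y)=-cx\,\frac{I_1\big(\sqrt{c(x^2-y^2)}\big)}{\sqrt{c(x^2-y^2)}},
\end{equation}
and $I_1(z)=\sum_{m\ge0}(z/2)^{2m+1}/(m!\,(m+1)!)$. Their main result
\cite[Theorem 10]{AM} is that the closed loop is exponentially stable if
\begin{equation}\label{old}
 c+\rho>\frac{|\alpha\beta|}{\gamma}\big(1+N(c)\big)^2,\qquad
 N(c)=\sqrt{\frac{c\pi}{8}}
 \Big(\erfi\big(\sqrt{c/2}\big)\erf\big(\sqrt{c/2}\big)\Big)^{1/2},
\end{equation}
with $\erf(s)=\frac2{\sqrt\pi}\int_0^se^{-\xi^2}d\xi$ and
$\erfi(s)=\frac2{\sqrt\pi}\int_0^se^{\xi^2}d\xi$. Their proof takes from
\cite{KS} the solutions of two hyperbolic boundary value problems, one for a
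Volterra transformation and one for its inverse. It derives a target system by
differentiation and integration by parts, estimates both Bessel kernels, and
ends with a Lyapunov argument. Fenza, Labbadi and Ouzahra \cite{FLO} follow the
same steps for systems with Lipschitz nonlinearities. Wang and Fridman
\cite{WF} obtain arbitrary decay rates by modal decomposition, but for a
different controller.

The contribution of this paper is a proof that needs neither hyperbolic problem
and no estimate of a Bessel kernel. We write the transformation as the
exponential of one elementary operator. Its inverse, its norm and its effect on
the second derivative are then read off from the exponential series. This
proves stability under the condition
\begin{equation}\label{new}
 c+\rho>\frac{|\alpha\beta|}{\gamma}\,e^{c/2},
\end{equation}
and the Cauchy--Schwarz inequality shows that \eqref{old} implies \eqref{new}.
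No result from backstepping theory is assumed. The feedback and the target
system are those of \cite{AM}, and our final perturbation step is their
Lyapunov estimate in operator form.

Several of the ideas have precedents. The power series of the kernel is the one
produced by successive approximations in \cite{SK04}. Integral operators that
shift a spectral parameter are classical, under the names of Vekua, Erd\'elyi
and Lowndes \cite[Section 6.1.4]{KaSi}. For the heavy chain, Krstic
\cite[Proposition 1]{Kr} uses Abel transforms to write the backstepping
transformations without their kernels, and shows that they form a group in the
decay rate. Powers of the operator $f\mapsto x\int_0^xf$ are studied
combinatorially in \cite{Be}. Exponentiating a commutator is the familiar
passage from Heisenberg's relation to Weyl's, and our operator is a one-sided
analogue of the time operator of \cite{AB}. We are not aware of an earlier use
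of its exponential to construct and bound the backstepping transformation.

Section \ref{sec2} fixes the setting, and Section \ref{sec3} contains the whole
proof of the stabilization theorem. The remaining sections are not needed for
that proof. They apply the same transformation to the observers of \cite{AM}
(Section \ref{sec4}) and to output feedback (Section \ref{sec5}). Section
\ref{sec6} concludes.

\section{Well-posedness and stability of the system}\label{sec2}

The norm of $L^2(0,1)$ and the induced operator norm are written $\|\cdot\|$.
Let
\[
 X=\{f\in H^2(0,1): f'(0)=0\},
\]
with the norm of $H^2$, and let $\Delta f=f''$ on
$D(\Delta)=\{f\in X:f'(1)=0\}$. The functions $\cos n\pi x$, $n\ge0$, are an
orthogonal basis of eigenfunctions of the self-adjoint operator $\Delta$, with
eigenvalues $-n^2\pi^2$. Hence $\|e^{t\Delta}\|\le1$, and
$R=(\gamma-\Delta)^{-1}$ has norm $1/\gamma$. Set
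\[
 b=\|\alpha\beta R\|=|\alpha\beta|/\gamma .
\]

Equation \eqref{ell} says that $v=\beta Rw$. With the feedback
\eqref{feedback}, the system is therefore $\dot w=A_cw$, where
\begin{equation}\label{Ac}
 A_c=L_c-\rho+\alpha\beta R,\qquad L_cf=f'',\qquad
 D(A_c)=D(L_c)=\{f\in X:f'(1)=F_cf\}.
\end{equation}
A system is called well-posed if its operator generates a $C_0$-semigroup on
$L^2$, and exponentially stable if the norm of this semigroup decays
exponentially. Since $\|v\|\le|\beta|\|w\|/\gamma$, decay of $w$ implies the
same decay of $v$.

We use the bounded perturbation theorem \cite[Chap.~3, Theorem 1.1]{Pazy}. If
$A$ generates a contraction semigroup and $B$ is bounded, then $A+B$ generates
a $C_0$-semigroup and
\begin{equation}\label{pert}
 \|e^{t(A+B)}\|\le e^{t\|B\|},\qquad t\ge0 .
\end{equation}

\section{Stabilization}\label{sec3}

Define operators on $L^2(0,1)$ by
\[
 (Gf)(x)=\frac x2\int_0^xf(y)\,dy,\qquad
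 T=e^{cG}=\sum_{n\ge0}\frac{c^n}{n!}G^n .
\]

\begin{lem}\label{key}
Let $c>0$.
\begin{enumerate}
\item[(i)] $T$ is invertible, and $\|T\|,\|T^{-1}\|\le e^{c/4}$.
\item[(ii)] $T$ maps $X$ onto $X$, and $(Tf)''=T(f''+cf)$ for $f\in X$.
\item[(iii)] $(Tf)(x)=f(x)-\int_0^xk_c(x,y)f(y)\,dy$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By Cauchy--Schwarz, $|Gf(x)|^2\le\frac{x^3}{4}\|f\|^2$, so
$\|G\|\le\frac14$. The inverse of $T$ is $e^{-cG}$.

(ii) Let $f\in X$. Then $(Gf)'=\frac12\int_0^xf+\frac x2f$ vanishes at $0$, and
\begin{equation}\label{comm}
 (Gf)''=f+\frac x2f'=f+G(f'').
\end{equation}
Thus $G$ is bounded on $X$. The series for $e^{\pm cG}$ therefore converge as
operators on $X$, and $TX=X$. Induction from \eqref{comm} gives
$(G^nf)''=G^n(f'')+nG^{n-1}f$. Multiply by $c^n/n!$ and sum.

(iii) For $n\ge1$ put
\[
 g_n(x,y)=\frac x2\,\frac{\big((x^2-y^2)/4\big)^{n-1}}{(n-1)!}
 =\frac{\partial}{\partial x}\,\frac{\big((x^2-y^2)/4\big)^{n}}{n!}.
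\]
Then $g_1=x/2$ and $\frac x2\int_y^xg_n(s,y)\,ds=g_{n+1}(x,y)$, so
$G^nf(x)=\int_0^xg_n(x,y)f(y)\,dy$. The uniformly convergent series
$\sum_{n\ge1}c^ng_n/n!$ is, term by term, the series that defines $-k_c$ in
\eqref{feedback}.
\end{proof}

\begin{thm}\label{main}
Let $\gamma>0$, $c>0$ and $\kappa=\|T\|\|T^{-1}\|$, so that
$\kappa\le e^{c/2}$. System \eqref{par}--\eqref{ell} with the feedback
\eqref{feedback} is well-posed, and
\begin{equation}\label{rate}
 \|w(\cdot,t)\|\le\kappa\,e^{-(c+\rho-b\kappa)t}\,\|w(\cdot,0)\|,
 \qquad t\ge0 .
\end{equation}
In particular, it is exponentially stable if \eqref{new} holds.
\end{thm}

\begin{proof}
Differentiating Lemma \ref{key}(iii) at $x=1$ gives $(Tf)'(1)=f'(1)-F_cf$ for
$f\in X$. By Lemma \ref{key}(ii), $T$ therefore maps $D(L_c)$ onto $D(\Delta)$,
and
\begin{equation}\label{sim}
 TL_cT^{-1}=\Delta-c .
\end{equation}
Hence
\begin{equation}\label{target}
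 TA_cT^{-1}=\Delta-(c+\rho)+\alpha\beta\,TRT^{-1}.
\end{equation}
The last term has norm at most $b\kappa$. By \eqref{pert}, the operator
\eqref{target} generates a semigroup of norm at most $e^{-(c+\rho-b\kappa)t}$.
Undoing the similarity costs a factor $\kappa$.
\end{proof}

It remains to compare the two conditions on $c$.

\begin{thm}[Alalabi and Morris]\label{AMthm}
Let $\gamma>0$ and let $c>0$ satisfy \eqref{old}. Then system
\eqref{par}--\eqref{ell} with the feedback \eqref{feedback} is exponentially
stable.
\end{thm}

\begin{proof}
Substitute $\xi=x\sqrt{c/2}$ in $\erfi$ and $\xi=(1-x)\sqrt{c/2}$ in $\erf$. By
Cauchy--Schwarz,
\begin{equation}\label{CS}
 N(c)=\frac c2\Big(\int_0^1e^{cx^2/2}dx\int_0^1e^{-c(1-x)^2/2}dx\Big)^{1/2}
 \ge\frac c2\int_0^1e^{c(2x-1)/4}dx=e^{c/4}-e^{-c/4}.
\end{equation}
So $(1+N(c))^2>e^{c/2}$, and \eqref{old} implies \eqref{new}. Apply Theorem
\ref{main}.
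\end{proof}

\begin{rem}\label{remk}
Let $\ell_c$ be the kernel of $T^{-1}-I$, and measure kernels in the $L^2$-norm
of the triangle $0<y<x<1$. Then $\kappa\le(1+\|k_c\|)(1+\|\ell_c\|)$. So
\eqref{rate} also contains the intermediate criterion
$c+\rho>b(1+\|k_c\|)(1+\|\ell_c\|)$ of \cite[Theorem 9]{AM}, together with its
decay rate.
\end{rem}

\begin{rem}
The hypothesis $\gamma>0$ enters \cite{AM} through their Lemma 8, and it cannot
be dropped from Theorem \ref{AMthm}. For $\gamma=\alpha\beta=-1$ and $\rho=0$,
every $c>0$ satisfies \eqref{old}. But $\Delta+\alpha\beta R$ has the isolated
eigenvalue $1$, and it differs from \eqref{target} by an operator whose norm
tends to $0$ with $c$. The closed loop is thus unstable for small $c$. Estimate
\eqref{rate} and its proof do remain valid whenever $\gamma\ne-n^2\pi^2$ for
all $n\ge0$, with $b=|\alpha\beta|/\min_n|\gamma+n^2\pi^2|$.
\end{rem}

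\subsection{Numerical examples}

The stabilization example of \cite{AM} has $\gamma=\alpha=\frac14$,
$\beta=\frac12$, $\rho=\frac13$ and $c=1.2-\rho$. The two sides of \eqref{new}
then differ by more than $0.42$, and those of \eqref{old} by less than $0.18$.

Next take $\alpha=\beta=\gamma=1$ and $\rho=\frac34$. Without control, constant
initial data grow like $e^{t/4}$. No gain satisfies \eqref{old}, because
\eqref{CS} gives $N(c)\ge c/2$ and hence $(1+N(c))^2>1+c$. The gain $c=2\ln2$
satisfies \eqref{new}.

\section{Observer design}\label{sec4}

We use the following standard facts about forms; see \cite[Chap.~VI, \S\S1--2
and Chap.~IX, \S1]{Kato} and \cite[Section IV.3]{EN}. Let
$V=H^1(0,1;\mathbb C^m)$, and let
\begin{equation}\label{form}
 a(f,g)=\langle f',g'\rangle+p(f,g),\qquad
 |p(f,g)|\le C\|f\|_\infty\|g\|_\infty ,
\end{equation}
be a sesquilinear form on $V$. It is closed and sectorial, since
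$\|f\|_\infty^2\le\|f\|^2+2\|f\|\|f'\|$. Its operator is defined by
$\mathcal Af=h$ if $a(f,g)=-\langle h,g\rangle$ for all $g\in V$. This operator
has compact resolvent and generates an analytic semigroup, which is
exponentially stable exactly when all eigenvalues have negative real part.
Moreover, $\mathcal A^*$ is the operator of the form $\overline{a(g,f)}$.

Fix an observer gain $o>0$ and put $\eta(y)=-\partial_xk_o(1,y)$. The operator
$L_o$ corresponds to $p(f,g)=-(F_of)\overline{g(1)}$, so $L_o^*$ corresponds to
$p(f,g)=-f(1)\overline{F_og}$. Since $k_o(1,1)=-o/2$, integration by parts
gives
\begin{equation}\label{adj}
 L_o^*f=f''-f(1)\eta,\qquad
 D(L_o^*)=\{f\in X:f'(1)=-\tfrac o2f(1)\}.
\end{equation}
Taking adjoints in \eqref{sim} yields
\begin{equation}\label{adjsim}
 L_o^*=S(\Delta-o)S^{-1},\qquad S=e^{oG^*}.
\end{equation}
Below, $\varepsilon=w-\hat w$ and $\zeta=v-\hat v$ are the estimation errors.
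Every observer satisfies $\hat w_x(0,t)=\hat v_x(0,t)=0$.

\subsection{Measurement of $w(1,t)$ and $v(1,t)$}

The observer of \cite[Section 4.1]{AM}, whose kernel is $k_o(y,x)$ and comes
from \cite{SK05}, is
\begin{equation}\label{obs2}
\begin{aligned}
 \hat w_t&=\hat w_{xx}-\rho\hat w+\alpha\hat v+\eta\,\varepsilon(1,t),
 &\hat w_x(1,t)&=u(t)+\tfrac o2\varepsilon(1,t),\\
 0&=\hat v_{xx}-\gamma\hat v+\beta\hat w+\eta\,\zeta(1,t),
 &\hat v_x(1,t)&=\tfrac o2\zeta(1,t).
\end{aligned}
\end{equation}

\begin{thm}\label{two}
Let $\gamma,o>0$. The error dynamics of \eqref{obs2} are exponentially stable
if and only if
\[
 \lambda_n:=-(o+\rho+n^2\pi^2)+\frac{\alpha\beta}{o+\gamma+n^2\pi^2}<0
 \qquad\text{for all }n\ge0 .
\]
If $o+\rho\ge0$ or $\alpha\beta\ge-\pi^2\gamma$, this is equivalent to
\begin{equation}\label{obscond}
 (o+\rho)(o+\gamma)>\alpha\beta .
\end{equation}
\end{thm}

\begin{proof}
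By \eqref{adj}, the errors satisfy
$\dot\varepsilon=(L_o^*-\rho)\varepsilon+\alpha\zeta$ and
$(\gamma-L_o^*)\zeta=\beta\varepsilon$. By \eqref{adjsim},
$Q=(\gamma-L_o^*)^{-1}$ is bounded. So $\zeta=\beta Q\varepsilon$ and
$\dot\varepsilon=E\varepsilon$, where
\[
 E=L_o^*-\rho+\alpha\beta Q
  =S\big[\Delta-o-\rho+\alpha\beta(o+\gamma-\Delta)^{-1}\big]S^{-1}.
\]
The bracket is diagonal in the cosine basis, with entries
$\lambda_n\to-\infty$. This proves the first claim.

Condition \eqref{obscond} says that $\lambda_0<0$. If $\alpha\beta\ge0$, then
$\lambda_n$ decreases with $n$. If $-\pi^2\gamma\le\alpha\beta<0$, then
$\lambda_n<-(o+\rho)-\pi^2<\lambda_0$ for $n\ge1$. If $\alpha\beta<0$ and
$o+\rho\ge0$, then every $\lambda_n$ is negative.
\end{proof}

In \cite[Theorem 13]{AM}, criterion \eqref{obscond} is stated without the
restriction above, but some restriction is needed. For $o=\gamma=\frac12$,
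$\rho=-\frac{41}2$ and $\alpha\beta=-21$, one has $\lambda_0=-1$ and
$\lambda_1>8$. This does not affect output feedback, as Section \ref{sec5}
shows.

\subsection{Measurement of $w(1,t)$ alone}

For $\theta\in\{0,1\}$ consider
\begin{equation}\label{obs1}
\begin{aligned}
 \hat w_t&=\hat w_{xx}-\rho\hat w+\alpha\hat v+\theta\eta\,\varepsilon(1,t),
 &\hat w_x(1,t)&=u(t)+\tfrac o2\varepsilon(1,t),\\
 0&=\hat v_{xx}-\gamma\hat v+\beta\hat w,
 &\hat v_x(1,t)&=0 .
\end{aligned}
\end{equation}
The choice $\theta=1$ is the usual dual of the controller. The choice
$\theta=0$ is the observer of \cite[Section 4.2]{AM}. In the notation of Remark
\ref{remk}, it is shown there to converge if
\begin{equation}\label{oldobs}
 o+\rho>b(1+\|k_o\|)(1+\|\ell_o\|)+\tfrac12(1+\|\ell_o\|)^2\|\eta\|^2+1 .
\end{equation}

\begin{thm}
Let $\gamma,o>0$. The error dynamics of \eqref{obs1} are exponentially stable
if $\theta=1$ and $o+\rho>be^{o/2}$, or if $\theta=0$ and $\rho>b$. Condition
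\eqref{oldobs} implies $\rho>b$.
\end{thm}

\begin{proof}
In both cases $\zeta=\beta R\varepsilon$. If $\theta=1$, then
$\dot\varepsilon=A_o^*\varepsilon$ by \eqref{adj}, and Theorem \ref{main}
applies. If $\theta=0$, then
$\dot\varepsilon=(\Lambda-\rho+\alpha\beta R)\varepsilon$, where
$\Lambda f=f''$ on $D(L_o^*)$. The Robin Laplacian $\Lambda$ is self-adjoint
and nonpositive, so \eqref{pert} gives the decay rate $\rho-b$.

The terms of $\eta(y)=\sum_{n\ge1}o^n\partial_xg_n(1,y)/n!$ are nonnegative on
$[0,1]$, and the first two give $\eta\ge o/2+o^2/8$. Hence \eqref{oldobs}
implies $o+\rho>b+1+q(o)$, where $q(o)=\frac12(o/2+o^2/8)^2$. The function $q$
is convex on $[0,\infty)$, and its tangent at $8/5$ gives
$q(o)\ge1.008\,o-0.9856>o-1$. Therefore $\rho>b$.
\end{proof}

\section{Output feedback}\label{sec5}

The feedback is now evaluated on the estimate supplied by \eqref{obs2}.

\begin{thm}
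Let $\gamma,c,o>0$. Suppose that $c$ satisfies \eqref{new}, as it does under
\eqref{old}, and that $o$ satisfies \eqref{obscond}. Then system
\eqref{par}--\eqref{ell}, with the observer \eqref{obs2} and the control
$u(t)=F_c\hat w(\cdot,t)$, is well-posed and exponentially stable.
\end{thm}

\begin{proof}
If $\rho\ge0$, then $o+\rho\ge0$. If $\rho<0$, then \eqref{new} gives
$b<ce^{-c/2}<1$, so $\alpha\beta\ge-\pi^2\gamma$. In either case, all
eigenvalues of $E$ are negative by Theorem \ref{two}.

In the variables $(w,\varepsilon)$, the closed loop is
\[
 w_t=w_{xx}-\rho w+\alpha\beta Rw,\qquad w_x(0,t)=0,\qquad
 w_x(1,t)=F_c(w-\varepsilon),\qquad \dot\varepsilon=E\varepsilon .
\]
Its operator is that of the form \eqref{form} with $m=2$ and
\[
 p\big((w,\varepsilon),(\varphi,\psi)\big)
 =-F_c(w-\varepsilon)\,\overline{\varphi(1)}-\varepsilon(1)\overline{F_o\psi}
 +\langle(\rho-\alpha\beta R)w,\varphi\rangle
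 +\langle(\rho-\alpha\beta Q)\varepsilon,\psi\rangle .
\]
So the closed loop is well-posed, and it suffices to locate its eigenvalues.
Let $(w,\varepsilon)$ be an eigenvector with eigenvalue $\lambda$. If
$\varepsilon\ne0$, then $\lambda$ is an eigenvalue of $E$, so $\lambda<0$. If
$\varepsilon=0$, then $\lambda$ is an eigenvalue of $A_c$, so
$\operatorname{Re}\lambda<0$ by Theorem \ref{main}.
\end{proof}

\section{Conclusion}\label{sec6}

The stabilization theorem of Alalabi and Morris follows from the identity
$(Gf)''=G(f'')+f$ and the bound $\|G\|\le\frac14$. The first turns the feedback
into a shift of the Laplacian by $-c$. The second shows that the change of
variables enlarges the coupling by a factor of at most $e^{c/2}$. Condition
\eqref{new} is only claimed to be sufficient, and it ignores the sign of
$\alpha\beta$. The exact range of parameters for which the feedback
\eqref{feedback} is stabilizing is not determined here.

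\begin{thebibliography}{99}

\bibitem{AB} Y. Aharonov and D. Bohm. Time in the quantum theory and the
uncertainty relation for time and energy. \emph{Physical Review},
122:1649--1658, 1961.

\bibitem{AY} J. Ahn and C. Yoon. Global well-posedness and stability of
constant equilibria in parabolic-elliptic chemotaxis systems without gradient
sensing. \emph{Nonlinearity}, 32(4):1327, 2019.

\bibitem{AM} A. Alalabi and K. Morris. Boundary control and observer design via
backstepping for a coupled parabolic-elliptic system. arXiv:2309.00093, 2023.
All statements and numbers quoted here refer to this version.

\bibitem{AMcdc} A. Alalabi and K. Morris. Stabilization of a parabolic-elliptic
system via backstepping. In \emph{IEEE Conference on Decision and Control},
2023.

\bibitem{Be} A. Benmoussa. On the expansion of $(XV)^n$ and Bessel numbers.
\emph{Journal of Integer Sequences}, 29, Article 26.3.5, 2026.

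\bibitem{EN} K.-J. Engel and R. Nagel. \emph{One-Parameter Semigroups for
Linear Evolution Equations}. Springer, 2000.

\bibitem{FLO} K. Fenza, M. Labbadi and M. Ouzahra. Boundary feedback and
observer synthesis for a class of nonlinear parabolic--elliptic PDE systems.
arXiv:2507.12615, 2025.

\bibitem{Kato} T. Kato. \emph{Perturbation Theory for Linear Operators}.
Springer, second edition, 1976.

\bibitem{KaSi} V. V. Katrakhov and S. M. Sitnik. Transmutation method and
boundary-value problems for singular elliptic equations. arXiv:2210.02246,
2022.

\bibitem{Kr} M. Krstic. The heavy chain PDE: rapid stabilization by
backstepping. arXiv:2609.14947, 2026.

\bibitem{KS} M. Krstic and A. Smyshlyaev. \emph{Boundary Control of PDEs: A
Course on Backstepping Designs}. SIAM, 2008.

\bibitem{Pazy} A. Pazy. \emph{Semigroups of Linear Operators and Applications
to Partial Differential Equations}. Springer, 1983.

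\bibitem{SK04} A. Smyshlyaev and M. Krstic. Closed-form boundary state
feedbacks for a class of 1-D partial integro-differential equations.
\emph{IEEE Transactions on Automatic Control}, 49(12):2185--2202, 2004.

\bibitem{SK05} A. Smyshlyaev and M. Krstic. Backstepping observers for a class
of parabolic PDEs. \emph{Systems \& Control Letters}, 54(7):613--625, 2005.

\bibitem{WF} P. Wang and E. Fridman. Finite-dimensional observer-based boundary
control of 1-D linear parabolic-elliptic systems. \emph{IEEE Control Systems
Letters}, 8:2943--2948, 2024.

\bibitem{WXZ} J. Wu, J. Xu and H. Zou. On the well-posedness of a mathematical
model for lithium-ion battery systems. \emph{Methods and Applications of
Analysis}, 13(3):275--298, 2006.

\end{thebibliography}
\end{document}
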